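\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[tworuled,linesnumbered,noline,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathrm{SPVT}_0}

\begin{document}
\title{\textbf{Online Trading with a Zero-Price Seller: A Nearly Tight Weak Ratio That Comparisons Cannot Attain}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{secretary problem variant trading} (SPVT), one seller and $n$ buyers meet an intermediary in random order, and the intermediary tries to leave the seller's item with an agent of high price. The \emph{weak} competitive ratio compares the outcome with the best one possible for the same arrival order. For a seller of price zero, Chen, Hu, Wang, Xiong and Ye placed the optimal weak ratio between $1.76239$ and $1.83683$. They asked for the gap to be closed, and suggested multi-threshold policies as a way to do so.

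We prove that for a zero-price seller the optimal weak ratio, in the worst case over $n$, lies between $1.7624$ and $1.7626$. The upper bound is achieved by an explicit algorithm that uses ratios of observed prices. Such numerical information is necessary: for large $n$, every algorithm that only compares prices has weak ratio greater than $1.7656$. In particular, no policy based on time thresholds for relative ranks is optimal, however many thresholds it has.

When the seller's price is arbitrary, we prove a lower bound of $1.7629$ for all algorithms and large $n$. Thus the general problem is strictly harder than the zero-price case under the weak benchmark, although the two have the same optimal strong ratio.
\end{abstract}

\section{Introduction}

In the classical secretary problem, the owner of an item sees offers in random order and must accept or decline each on the spot. The optimal algorithm never looks at the size of an offer. It only asks whether the offer is the best so far. Lower bounds in this area commonly follow the same pattern: one first reduces to \emph{ordinal} algorithms, which see only comparisons, and then optimizes over these. This paper shows that the pattern breaks down in a single-item trading problem, and finds the optimal ratio of that problem to within $0.0002$.

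\paragraph{Online trading model.} In SPVT \cite{spvt}, the item initially belongs to a seller, who is shuffled among $n$ buyers. An intermediary may buy the item when the seller appears and resell it to a later buyer. The welfare is the price of the agent who ends up with the item. The \emph{strong} benchmark is the highest of all prices. The \emph{weak} benchmark is the best welfare achievable in the realized order. The special case in which the seller's price is zero is denoted by $\Z$.

\paragraph{Related work.} Random-order trading was introduced by Koutsoupias and Lazos~\cite{kl}, and the single-seller case was studied in \cite{chen24}. Chen, Hu, Wang, Xiong and Ye~\cite{spvt} proved that the optimal strong ratio is $4e^2/(e^2+1)$ for both SPVT and $\Z$. For the weak ratio they gave upper bounds of $2$ for SPVT and $1.83683$ for $\Z$, and stated a lower bound of $1.76239$ for both. Their algorithm for $\Z$ has one time threshold for best-so-far buyers and another for second-best-so-far buyers. They left the gaps open and proposed a multi-threshold framework as a possible route to the optimum. A later paper \cite{gft} treats gain from trade when prices are drawn from a known distribution.

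\paragraph{Other related work.} The problem $\Z$ is a secretary problem with a sample of uniformly random size. Samples of prescribed size or rate were studied by Kaplan et al.~\cite{knr} and by Correa et al.~\cite{cces}, who describe the optimal ordinal algorithms by sequences of time thresholds. For objectives that depend only on ranks, numerical values do not help in the worst case; see Gravin et al.~\cite{gst} and the related Ramsey argument in \cite{cdfs}. For the expected selected value, Chan et al.~\cite{ccj} showed that numerical values do help when two items may be chosen. Our separation occurs with a single choice.

\paragraph{Our contribution.} Section~\ref{sec:pre} fixes the model and notation. In Section~\ref{sec:upper}, we give an algorithm for $\Z$ whose weak ratio is below $1.7626$ for every $n$ (Theorem~\ref{thm:upper}). In Section~\ref{sec:lower}, we prove three lower bounds for large $n$. No algorithm for $\Z$ achieves $1.7624$ (Theorem~\ref{thm:all}). No ordinal algorithm for $\Z$ achieves $1.7656$ (Theorem~\ref{thm:ord}). No algorithm for general SPVT achieves $1.7629$ (Theorem~\ref{thm:gen}). The gap for $\Z$ thus shrinks from about $0.074$ to $0.0002$, and both of the last two bounds exceed our upper bound. We do not determine the exact constant for $\Z$, and we do not improve the upper bound for an arbitrary seller's price. Table~\ref{tab:res} compares the results with \cite{spvt}.

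\begin{table}[H]
\caption{Weak competitive ratios, in the worst case over $n$}\label{tab:res}
\centering
\begin{tabular}{llll}
\hline
Seller's price & Algorithms & Upper bound & Lower bound\\\hline
0 & All & $\mathbf{1.7626}$, \ 1.83683 \cite{spvt} & $\mathbf{1.7624}$, \ 1.76239 \cite{spvt}\\
0 & Ordinal & 1.83683 \cite{spvt} & $\mathbf{1.7656}$, \ 1.76239 \cite{spvt}\\
Any & All & 2 \cite{spvt} & $\mathbf{1.7629}$, \ 1.76239 \cite{spvt}\\\hline
\end{tabular}
\end{table}

The weak benchmark draws value from buyers of every rank, so a good algorithm must sometimes sell late to a buyer who is not the best so far. This is costly when a far better buyer is still to come. Our algorithm sells more readily when the highest prices it has seen are close to each other. These close prices may be at the very top, in which case the late sales earn a surplus. They may also lie below an unseen dominant buyer, in which case the late sales cause a loss. The new ingredient is a second rule that moves the surplus from the first situation to the second: early in the process, the algorithm may \emph{decline} a best-so-far buyer whose price is close to the previous best.

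The lower bounds avoid Ramsey's theorem, which gives no control over ratios of prices. We use instead an explicit ladder of prices whose height is geometrically distributed. That geometric and noninformative priors lead to simple posteriors in best-choice problems is known from Bruss and Samuels~\cite{bs} and Bruss and Rogers~\cite{br}.

\section{Preliminaries}\label{sec:pre}

The buyers have prices $X_1\ge\dots\ge X_n\ge0$, and the seller has price $X_{n+1}\ge0$. Ties are broken by independent random labels. The agents arrive in uniformly random order and reveal their prices on arrival. The welfare is $X_{n+1}$ if the intermediary does not buy, $X_k$ if it buys and later sells to buyer $k$, and $0$ if it buys and never sells. Its expectation is denoted by $\alg(\bX)$. Algorithms know $n$ and may be randomized. An algorithm is \emph{ordinal} if it uses the prices only through their relative order.

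\paragraph{Offline optimum.} The weak optimum $\opt(\bX)$ is the expected maximum price among the seller and the buyers who arrive after the seller. In $\Z$,
\[\opt(\bX)=\sum_{k}\frac{X_k}{k(k+1)},\]
since buyer $k$ is the best buyer after the seller with probability $1/(k(k+1))$. The weak ratio of an algorithm is $\sup_{\bX}\opt(\bX)/\alg(\bX)$.

\paragraph{Notation.} An arriving buyer has \emph{relative rank} $r$ if exactly $r-1$ earlier buyers are better, and is a \emph{record} if $r=1$. We write $a_+=\max\{a,0\}$ and read $0/0$ as $0$. Throughout,
\[\theta=0.366,\quad q=1-\theta,\quad g(t)=\frac{t^2+\theta^2}{2},\quad H(t)=\frac{g(t)}t,\quad h=g(1)=0.566978.\]
Then $g(1-\sigma)=h-\sigma+\sigma^2/2$. On $[\theta,1]$, the function $H$ is increasing and $g(t)\ge ht^2$. Let $c=0.567344$, so that $1/c<1.7626$, and put
\[p_k=\int_\theta^1H(t)(1-t)^{k-1}\dd t,\qquad d_k=\frac{c}{k(k+1)}-p_k,\qquad W_k=\int_\theta^{0.52}g(t)(1-t)^{k-2}\dd t.\]
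These integrals are elementary. We have $p_1\approx0.28383206$, $\sum_{k\ge1}p_k=(1-\theta^2)/2$, and $\sum_{k\ge2}W_k=\int_\theta^{0.52}H\approx0.0576334$. To seven decimals,
\[\begin{array}{c|ccccccc}
k&2&3&4&5&6&7&8\\\hline
p_k&.0828727&.0336732&.0156590&.0078324&.0040997&.0022133&.0012219\\
d_k&.0116847&.0136055&.0127082&.0110790&.0094085&.0079178&.0066579\\
W_k&.0255780&.0141121&.0078361&.0043790&.0024625&.0013932&.0007930
\end{array}\]
The ratio $W_{k+1}/W_k$ is nondecreasing by the Cauchy--Schwarz inequality, and $p_{k+1}\le qp_k$. Hence
\begin{equation}\label{eq:ratios}
\tfrac12W_k\le W_{k+1}\le qW_k,\qquad p_k\ge\sum_{i>k}W_i\ge W_k\quad(k\ge2),\qquad d_{k+1}\ge qd_k>0\quad(k\ge4).
\end{equation}

For a sequence $1=X_1\ge X_2\ge\dots\ge0$, let $m_1=0$, let $m_j=(X_1+\dots+X_{j-1})/(j-1)$ for $j\ge2$, and let $\mu_j=m_j-X_j$. Then
\begin{equation}\label{eq:mu}
\mu_1=-1,\qquad \mu_j\ge\frac{1-X_j}{j-1}\quad(j\ge2).
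\end{equation}

We use \emph{Abel summation} in the following form. If $a_k\ge0$ is nonincreasing and all partial sums of $b_k$ are nonnegative, then $\sum a_kb_k\ge0$. The condition on $b_k$ holds if $\sum b_k\ge0$ and $b_k$ changes sign at most once, from positive to negative.

\section{Price-ratio transaction: upper bounding the weak ratio}\label{sec:upper}

In this section the seller's price is zero. Following Bruss~\cite{bruss}, the algorithm draws $n+1$ independent uniform times in $[0,1]$ and assigns them in increasing order to the arriving agents. The agents then have independent uniform arrival times. The algorithm also simulates dummy buyers $n+1,n+2,\dots$ with independent uniform times, ranked in this order below the real buyers. Accordingly, we set $X_k=0$ for $k>n$. Selling to a dummy means stopping with welfare $0$.

For $y\in[0,1]$, define
\[u(y)=\Big(y-\frac1{16}\Big)_+,\qquad \bar u(y)=\min\Big\{u(y),\frac38\Big\},\qquad \tau(y)=\frac{16\,u(y)}{15\,y}.\]
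These functions are nondecreasing, with $\tau\le1$. Since $y^2\ge u(y)/4$, we also have $\tau^2\le\frac{1024}{225}u$. Let $w_0=0.0237$ and $\eta_r=2/((r+2)(r+3))$, and define the \emph{windows}
\[w_2(y)=\sqrt{w_0^2+\bar u(y)/27},\qquad w_r(y)=\eta_r\tau(y)\quad(r\ge3).\]
They are nondecreasing in $y$ and nonincreasing in $r$, with $w_2\le0.1203$ and $w_3\le1/15$.

\begin{algorithm}[H]
\caption{Price-ratio Transaction for $\Z$}\label{alg}
Buy the item when the seller arrives, say at time $S$. Pass over all buyers who arrive before $\max\{S,\theta\}$. Until the item is sold, treat each later buyer $b$, with arrival time $t$ and relative rank $r$, as follows.

\textbf{If} $r=1$, let $y$ be the previous best price divided by the price of $b$. If $t\le0.52$, then with probability $u(y)$ \emph{skip} $b$. If $b$ is not skipped, sell to $b$. After a skip, disregard all other rules and sell to the next record, if there is one.

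\textbf{If} $r\ge2$, let $y$ be the price of $b$ divided by the best price so far. Sell to $b$ if $1-t\le w_r(y)$. We call this a \emph{late sale}.
\end{algorithm}

A dummy can be chosen only at relative rank $1$ or $2$. It therefore suffices to generate dummies until two of them have times before $\theta$.

\begin{theorem}\label{thm:upper}
For every $n$ and every instance of $\Z$, Algorithm~\ref{alg} satisfies $\alg(\bX)\ge0.567344\cdot\opt(\bX)$. Its weak ratio is therefore less than $1.7626$.
\end{theorem}

We scale the prices so that $X_1=1$, and from now on write
\[x=X_2,\qquad y=X_3/X_2,\qquad \xi=X_3=xy.\]
The proof reduces the theorem to an inequality in $x$ and $y$ alone. Let $G_k$ be the probability of a late sale to buyer $k$ while the best buyer so far is buyer $1$. For $j\ge2$, let $L_j$ be the probability of a late sale while the best buyer so far is buyer $j$.

\begin{lemma}\label{lem:dec}
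$\displaystyle \alg(\bX)\ge\sum_{k\ge1}p_kX_k+\sum_{1\le j<k}W_k\,\mu_j\,u(X_k/X_j)+\sum_{k\ge2}G_kX_k-\sum_{j\ge2}L_jm_j.$
\end{lemma}
\begin{proof}
We compare the algorithm with the \emph{plain rule}, which sells to the first record after $\max\{S,\theta\}$. For $t>\theta$, the probability that $S<t$ and a given buyer arrives before $\max\{S,\theta\}$ is $\int_0^t\max\{s,\theta\}\dd s=g(t)$. So the event that the plain rule sells to $j$ at time $t$, with previous best buyer $k>j$, has density $g(t)(1-t)^{k-2}$. Summing over $k$ and integrating shows that the plain rule earns $\sum p_jX_j$.

The two rules agree until a skip or a late sale occurs. If the best buyer so far is then $j$, the next record is uniform among $1,\dots,j-1$, so waiting for it earns $m_j$ in expectation. A skip of $j$ thus changes the expected welfare by $\mu_j$. It occurs with previous best buyer $k$ with probability $W_ku(X_k/X_j)$. A late sale to $k$ changes the expected welfare by $X_k-m_j$, which equals $X_k$ for $j=1$ and is at least $-m_j$ otherwise.
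\end{proof}

We first bound the gains from late sales. A direct summation gives $\frac h2\sum_{r\ge3}\eta_r^2=2h(\frac{\pi^2}3-\frac{5917}{1800})<0.003001$. Put
\[\ell(\xi)=0.0105\,\bar u(\xi)+0.003001\,\tau(\xi)^2,\qquad \delta=w_2(x)-w_0.\]

\begin{lemma}\label{lem:gain}
We have
\begin{align}
G_2&\ge d_2+0.0013125+\delta(0.5432-\delta/2)-\ell(\xi),\label{eq:G2}\\
\sum_{k\ge3}G_kX_k&\ge\sum_{k\ge3}(d_k+W_k)\,u(X_k).\label{eq:Gk}
\end{align}
\end{lemma}
\begin{proof}
We recall a standard property of an infinite ranked sequence with independent uniform arrival times (cf.\ \cite{gs}). Let $0<a_1\le a_2\le\cdots$ tend to $1$, and let $t<1$. The probability that, for every $i$, no arrival in $[a_i,t)$ has relative rank $i$ is $\prod_i\min\{1,a_i/t\}$. Indeed, an interval $(a,b]$ has no arrival of relative rank at most $i$ exactly when the best $i$ elements present at time $b$ arrived by time $a$. This has probability $(a/b)^i$, even given the set present at time $b$ and all later arrivals. Multiplying over consecutive intervals gives the formula.

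Suppose that buyer $k$ arrives at time $t\ge1-w_k(X_k)$, that $S<t$, and that buyer $1$ arrives before $\max\{S,\theta\}$. The relative rank of $k$ is at most $k$, so $k$ gets the item unless an earlier late sale occurred. Let $\omega_2\ge\omega_3\ge\cdots$ be upper bounds on the windows of the other buyers at relative ranks $2,3,\dots$. Applying the formula to the buyers other than $1$ and $k$ gives
\begin{equation}\label{eq:surv}
G_k\ge\int_0^{w_k(X_k)}g(1-\sigma)\prod_{r\ge2}\Big(1-\frac{(\omega_r-\sigma)_+}{1-\sigma}\Big)\dd\sigma.
\end{equation}

For $k=2$, take $\omega_r=w_r(\xi)$. Bounding the product below by one minus the sum, and using $H\le h$, we get
\[G_2\ge\int_0^{w_0+\delta}(h-\sigma)\dd\sigma-\frac h2\sum_{r\ge2}\omega_r^2\ge hw_0-\frac{1+h}2w_0^2+\delta\Big(h-w_0-\frac\delta2\Big)-\ell(\xi).\]
This proves \eqref{eq:G2}, since $hw_0-(1+h)w_0^2/2>0.0129973$ and $d_2<0.0116847$.

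For $k\ge3$, take $\omega_r=w_r(X_r)$, which is valid because a buyer of relative rank $r$ has price at most $X_r$. The factors with $r\le k$ in \eqref{eq:surv} equal $(1-\omega_r)/(1-\sigma)$, and there are at least two of them. For $r>k$ we have $\omega_r\le\eta_r\tau(X_k)$. Using $g(t)\ge ht^2$, we obtain
\begin{align*}
G_k&\ge h\prod_{r=2}^{k-1}(1-\omega_r)\cdot\Big(\omega_k(1-\omega_k)-\frac12\sum_{r>k}\omega_r^2\Big)\\
&\ge0.8797\,h\,\omega_k\prod_{r=3}^{k-1}(1-\eta_r)\cdot\Big(1-\eta_k-\sum_{r>k}\frac{\eta_r^2}{2\eta_k}\Big).
\end{align*}
As $\sum_{r>k}\eta_r^2\le4/(3(k+3)^3)$, the last factor is at least $1-\frac1{15}-\frac5{108}>0.887$. Also $X_k\omega_k=\frac{16}{15}\eta_ku(X_k)$. Hence $G_kX_k\ge b_ku(X_k)$, where
\[b_k=0.4719\,\eta_k\prod_{r=3}^{k-1}(1-\eta_r),\qquad \sum_{i=3}^kb_i=0.1573\,\frac{k-2}{k+2}.\]
By Abel summation, it remains to show that $\sum_{i=3}^kb_i\ge\sum_{i=3}^k(d_i+W_i)$. For $k=3,\dots,7$, the left side exceeds $0.031$, $0.052$, $0.067$, $0.078$, $0.087$, and the right side is below $0.028$, $0.049$, $0.064$, $0.076$, $0.085$. For $k\ge8$, by \eqref{eq:ratios}, the right side is
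\[\sum_{i\ge3}(d_i+W_i)+\sum_{i>k}(p_i-W_i)-\frac c{k+1}\le0.15486+0.00054-\frac c{k+1}.\]
The left side is $0.1573-0.6292/(k+2)$. The claim follows because the Cauchy--Schwarz inequality gives $\frac{0.6292}{k+2}-\frac c{k+1}\le(\sqrt{0.6292}-\sqrt c)^2<0.0017$.
\end{proof}

Next we set the gains from skipping against the losses from late sales. For $k\ge4$, define $\nu_k$ by
\[\nu_4=3.2W_4,\quad\nu_5=6.4W_5,\quad\nu_6=8.5W_6,\quad\nu_7=10W_7,\quad\nu_k=11.5W_k\quad(k\ge8).\]

\begin{lemma}\label{lem:loss}
The quantity $\sum_{2\le j<k}W_k\mu_ju(X_k/X_j)-\sum_{j\ge2}L_jm_j$ is at least
\begin{align*}
&-0.00016+W_3(1-x)u(y)-0.01032\,\bar u(y)-0.004(x-0.23)_+\\
&\qquad-0.000525\,\xi+\frac{1-\xi}8\sum_{k\ge4}\nu_k\,u(X_k/\xi).
\end{align*}
\end{lemma}
\begin{proof}
A late sale at time $t$ with best buyer $j$ requires that $S<t$, that $j$ arrives before $\max\{S,\theta\}$, and that buyers $1,\dots,j-1$ arrive after $t$. This has probability $g(t)(1-t)^{j-1}$. Given this event, arrivals of relative rank $r\ge2$ at time $t$ have density
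\[\sum_{k\ge j+r-1}\binom{k-j-1}{r-2}t^{r-2}(1-t)^{k-j-r+1}=\frac1t,\]
and their prices are at most $X_{j+r-1}$. Thus
\[L_j\le\sum_{r\ge2}\int_0^{w_r(X_{j+r-1}/X_j)}H(1-\sigma)\,\sigma^{j-1}\dd\sigma.\]
The parts with $r=2$ and $\sigma\le w_0$, summed over $j\ge2$, total
\[\frac{w_0^2}4+\frac{\theta^2}2\Big(\frac{w_0}{1-w_0}+\ln(1-w_0)\Big)<0.00016.\]
Since $m_j\le1$, these account for the first term of the lemma. Let $L_j'$ denote the rest of the bound on $L_j$.

\emph{The terms with $j=2$.} Put $a_k=h\eta_{k-1}^2/2$. Since $H(1-w_0)/54<0.01032$,
\[L_2'\le0.01032\,\bar u(y)+\sum_{k\ge4}a_k\tau(X_k/x)^2.\]
We have $a_k\le0.1673W_k$ for $4\le k\le7$, and $\sum_{k\ge4} a_k<0.003001<0.1673\sum_{k\ge4}W_k$. For $k\ge7$ the ratio $a_k/W_k$ increases, because $a_{k+1}/a_k\ge0.64>q$. By Abel summation we may replace $a_k$ by $0.1673W_k$ in the bound on $L_2'$. Now $m_2=1$, $\mu_2=1-x$, and
\[(1-x)u-0.1673\tau^2\ge\big(0.2197(1-x)-0.1673\big)\tau^2\ge-0.22(x-0.23)_+.\]
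As $\sum_{k\ge4}W_k<0.018$, the terms with $j=2$ contribute at least
\[W_3(1-x)u(y)-0.01032\,\bar u(y)-0.004(x-0.23)_+.\]

\emph{The terms with $j\ge3$.} Let $x_j=X_{j+1}/X_j$. For $w_0\le w\le0.1203$ we have $\int_{w_0}^w\sigma^2\dd\sigma\le0.083\int_{w_0}^w\sigma\dd\sigma$. For $w\le1/15$ we have $\int_0^w\sigma^2\dd\sigma\le\frac2{45}\int_0^w\sigma\dd\sigma$. Therefore
\[L_j'\le0.121^{j-3}\big(0.00086\,\bar u(x_j)+0.000134\,\tau(x_j)^2\big)\le0.121^{j-3}\min\{0.0015\,u(x_j),\,0.00046\}.\]
We split $m_jL_j'\le\xi L_j'+\mu_jL_j'$. The first parts sum to at most $0.000525\,\xi$. The second part is at most a fraction of the gain $W_{j+1}\mu_ju(x_j)$, namely $1/5$ for $j=3$ and $1/20$ for $j\ge4$.

In the remaining gains we use $u(X_k/X_j)\ge u(X_k/\xi)$ and $\mu_j\ge(1-\xi)/(j-1)$. The coefficient of $(1-\xi)W_ku(X_k/\xi)$ is then $0.4$ for $k=4$, and $\sum_{i=2}^{k-2}\frac1i-\frac1{20(k-2)}$ for $k\ge5$. In each case it is at least $\nu_k/(8W_k)$.
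\end{proof}

For $0<\xi\le1$, let $R(\xi)=\frac18(10-9\xi-1/\xi)_+$, and let $R(0)=0$. Define
\begin{align*}
B(x)&=x\delta(0.5432-\delta/2)-0.02558\,u(x),\\
E(x,\xi)&=x\,\ell(\xi)+0.000525\,\xi+0.013606\min\{\xi,\tfrac1{16}\}+0.00685\,(\xi+R(\xi)),\\
\Phi(x,y)&=0.0013125\,x+B(x)+0.01411(1-x)u(y)-0.01032\,\bar u(y)\\
&\qquad-0.004(x-0.23)_+-E(x,xy).
\end{align*}
The following elementary inequality is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:phi}
$\Phi(x,y)\ge0$ for all $x,y\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sum p_kX_k-c\,\opt(\bX)=(p_1-c/2)-\sum_{k\ge2}d_kX_k$ and $p_1-c/2>0.00016$. The terms with $j=1$ in Lemma~\ref{lem:dec} equal $-\sum_{k\ge2}W_ku(X_k)$. Since $X_k-u(X_k)=\min\{X_k,\frac1{16}\}$, Lemmas~\ref{lem:dec}--\ref{lem:loss} give
\[\alg(\bX)-c\,\opt(\bX)\ge\Phi(x,y)+0.00685(\xi+R(\xi))-T,\]
where
\[T=\sum_{k\ge4}\Big(d_k\min\{X_k,\tfrac1{16}\}-\frac{1-\xi}8\,\nu_k\,u(X_k/\xi)\Big).\]
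By Lemma~\ref{lem:phi}, it suffices to show that $T\le0.00685(\xi+R(\xi))$.

We have $\sum_{k\ge4}d_k<0.1092$ and $0.1094<\sum_{k\ge4}\nu_k<0.1096$. Moreover, $d_k\le\nu_k$ for $4\le k\le8$, and $d_k/\nu_k$ is nondecreasing for $k\ge8$ by \eqref{eq:ratios}. By Abel summation, replacing $d_k$ by $\nu_k$ does not decrease $T$. With $\beta=(1-\xi)/8$, it is then enough to prove
\[\min\{\xi\zeta,\tfrac1{16}\}-\beta\,u(\zeta)\le\tfrac1{16}(\xi+R(\xi))\qquad(0\le\zeta\le1).\]
If $\xi\le\beta$, the left side is at most $\xi/16$. Otherwise $\xi>1/9$, and the left side is maximized at $\zeta=1/(16\xi)$, where equality holds.
\end{proof}

\section{Ladder instances: lower bounding the weak ratio}\label{sec:lower}

\subsection{The ladder model}

Fix $\varepsilon\in(0,1)$ and put $z=1-\varepsilon$. Draw $N$ with $\bp(N=i)=\varepsilon z^i$ for $i\ge0$. There are $N$ buyers with labels $1,\dots,N$, and a higher label is better. The seller and the buyers arrive at independent uniform times in $[\varepsilon,1]$. A \emph{strategy} sees times and labels, but not $N$. The first lemma turns algorithms into strategies.

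\begin{lemma}\label{lem:sim}
Suppose that for infinitely many $n$ some algorithm has weak ratio at most $\rho$ when the seller has a given price.
\begin{enumerate}
\item[(i)] Assign to each label a price that does not depend on $N$, and let $\opt_N$ be the weak optimum of the resulting instance with $N$ buyers. For any weights $\lambda_N\ge0$, the supremum over strategies of $\E[\lambda_N\cdot\text{welfare}]$ is at least $\E[\lambda_N\opt_N]/\rho$.
\item[(ii)] Suppose that the algorithms are ordinal and the seller's price is zero. Let a sale to the $k$-th best buyer pay $v_k$, where $v_k$ is nonincreasing and vanishes for $k>K$. The supremum over strategies of the expected payoff is at least $\frac{z^K}\rho\sum_k\frac{v_k}{k(k+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $[\varepsilon,1]$ into $n+1$ equal slots. Present each ladder agent to the algorithm on arrival, and present a filler buyer of price zero at the end of each empty slot. Give up if two agents fall into one slot. For fixed $N$, the probability of this tends to $0$ as $n\to\infty$. Conditioned on no collision, the algorithm sees $n+1$ agents in uniformly random order. Fatou's lemma gives (i).

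For (ii), rank the fillers below the ladder buyers, in random order among themselves. The probability that an ordinal algorithm sells to the $k$-th best buyer is the same for all strictly decreasing positive price vectors. Its guarantee therefore extends to $(v_k)$ by continuity. We apply it when $N\ge K$, which has probability $z^K$.
\end{proof}

Let $M_t$ be the highest label seen by time $t$, with $M_t=0$ if there is none. Each additional unseen label multiplies the prior by $z$ and the likelihood by $(1-t)/z$. Hence, given the entire history up to and including time $t$,
\begin{equation}\label{eq:post}
\bp(N-M_t=i)=t(1-t)^i\qquad(i\ge0).
\end{equation}
Given also $N$, the unseen agents have independent uniform times in $(t,1]$. It follows that records arrive with intensity $1/t$ regardless of the history, and that $(t,t']$ contains no record with probability $t/t'$.

Let a sale to the $k$-th best buyer pay $v_k$, where $v_1=1$ and $0.022\ge v_2\ge v_3\ge\dots\ge0$. Define $m_j$ and $\mu_j$ from $(v_k)$ as in Section~\ref{sec:pre}. By \eqref{eq:post}, selling at time $t$ to label $M_t-d$, and waiting for the next record, have the respective expected payoffs
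\[A_d(t)=\sum_{i\ge0}t(1-t)^iv_{d+i+1},\qquad C(t)=\sum_{j\ge2}t(1-t)^{j-1}m_j=t\int_t^1\frac{A_0(s)}{s^2}\dd s.\]
Put
\[\psi(t)=-C'(t)=\frac{A_0(t)-C(t)}t=1-\sum_{j\ge2}\mu_j(1-t)^{j-1}.\]
By \eqref{eq:mu}, $\psi'(t)\ge0.978/t$, so $\psi$ has a unique zero $\theta^*\in(0,1)$. Let $V(t)=C(\max\{t,\theta^*\})$. Then $V$ is nonincreasing, and $V(t)\ge C(t)\ge t\ln(1/t)$.

\begin{lemma}\label{lem:value}
Suppose that $\psi(\theta)\ge0$. Let $f\ge\sum_{d\ge1}(A_d-V)_+$ be a function that vanishes on $[0,\frac12]$ and is at most $0.13$. If only sales to buyers yield a payoff, then every strategy has expected payoff at most
\[\frac1{z^2}\bigg(\sum_kp_kv_k+0.07\,\psi(\theta)^2+\int_{1/2}^1Hf+2.1\Big(\int_{1/2}^1f\Big)^2\bigg).\]
\end{lemma}
\begin{proof}
Let $S$ be the seller's time and $U$ the time of sale, with $U=1$ if there is no sale. Since $V'=-\psi_+$ and records have intensity $1/t$, the process
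\begin{equation}\label{eq:mart}
V(t)+\sum_{\text{record times }s\le t}s\,\psi_+(s)
\end{equation}
is a martingale. A sale to a record has conditional expected payoff $A_0(U)\le V(U)+U\psi_+(U)$. Give a buyer who arrives at time $t$ with label $M_t-d$, $d\ge1$, the \emph{bonus} $(A_d(t)-V(t))_+$. A sale to this buyer has conditional expected payoff at most $V(t)$ plus the bonus.

Let $Z(a,b)$ be the total bonus of the arrivals in $(a,b)$. Let $Q$ be the first record time after $\max\{S,\theta^*\}$, with $Q=1$ if there is none. Optional stopping of \eqref{eq:mart} between $S$ and $U$ bounds the expected payoff by
\[\E V(S)+\E Z(S,Q)+\E\big[\mathbf 1_{U>Q}\big(Z(Q,1)-Q\psi(Q)\big)\big].\]
We bound the three terms in turn.

First, $\E V(S)\le z^{-1}\int_0^1V$. Exchanging integrals gives $\int_0^1C(\max\{t,\theta\})\dd t=\sum p_kv_k$. Since $\theta^*\le\theta$, the integral of $V$ exceeds this by at most
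\[\theta\int_{\theta^*}^\theta\psi\le\frac{\theta^2\psi(\theta)^2}{2\cdot0.978}\le0.07\,\psi(\theta)^2.\]

Second, for $t\ge1/2$,
\[\bp(S<t<Q)=\frac1z\int_{\min\{\varepsilon,t\}}^t\frac{\max\{s,\theta^*\}}t\dd s\le\frac{H(t)}z.\]
The event $\{S<t<Q,\ M_t=m\}$ depends only on $N$, $S$ and the times of labels at least $m$. The time of label $m-d$, if this label exists, is independent of these and has density at most $1/z$. Hence $\E Z(S,Q)\le z^{-2}\int Hf$.

Third, condition on the history up to $Q=t$, including the decision at that time. By the same independence, the expectation of $Z(t,1)$ is at most $(1-t)^{-1}\int_t^1f$. On the other hand, $t\psi(t)\ge0.978\,t\ln(t/\theta^*)\ge0.978(t-\theta^*)$. For $t\ge1/2$ this exceeds $0.13$, so such $t$ contribute nothing positive. The density of $Q$ on $(\theta^*,1)$ is at most $1/z$. With $F=\int f$, the third term is therefore at most
\[\frac1z\int_{\theta^*}^{1/2}\big(2F-0.978(t-\theta^*)\big)_+\dd t\le\frac{2.1F^2}z.\qedhere\]
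\end{proof}

\subsection{A zero-price seller}

Geometric prices show that Algorithm~\ref{alg} is nearly optimal.

\begin{theorem}\label{thm:all}
For all sufficiently large $n$, every algorithm for $\Z$ has weak ratio greater than $1.7624$.
\end{theorem}
\begin{proof}
Let $a=0.022$. Give label $i$ the price $a^{-i}$, and take $\lambda_N=a^N$ in Lemma~\ref{lem:sim}(i). The weighted payoffs are $v_k=a^{k-1}$. As $\varepsilon\to0$,
\[\E[\lambda_N\opt_N]\to\sum_{k\ge1}\frac{a^{k-1}}{k(k+1)}>0.5037075.\]
With $\sigma=1-t$, we have $A_0(t)=t/(1-a\sigma)$, $A_d=a^dA_0$, and
\[\psi(t)=\frac1{1-a\sigma}-\frac1{1-a}\ln\frac{1-a\sigma}t.\]
In particular, $0<\psi(\theta)<0.0008$. Since $V(t)\ge t\ln(1/t)\ge t\sigma/(1-\sigma/2)\ge\sigma A_0(t)$, we may take
\[f(t)=\frac t{1-a^2}\sum_{d\ge1}(a^d-\sigma)_+.\]
Then $\int f<0.000243$, and
\[\int Hf=\frac1{1-a^2}\sum_{d\ge1}\Big(\frac{ha^{2d}}2-\frac{a^{3d}}6+\frac{a^{4d}}{24}\Big)<0.00013558.\]
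Also $\sum p_ka^{k-1}<0.28567173$. By Lemma~\ref{lem:value}, no strategy earns more than $0.2858075/z^2$. Since $0.5037075/0.2858075>1.7624$, a small enough $\varepsilon$ contradicts Lemma~\ref{lem:sim}(i) with $\rho=1.7624$.
\end{proof}

Against an ordinal algorithm we may use any payoff sequence, including one whose top price would be easy to recognize from its size.

\begin{theorem}\label{thm:ord}
For all sufficiently large $n$, every ordinal algorithm for $\Z$ has weak ratio greater than $1.7656$.
\end{theorem}
\begin{proof}
Let $a=0.018$, and take $v_1=1$, $v_2=\dots=v_8=a$ and $v_k=0$ for $k>8$. Then $\sum v_k/(k(k+1))=0.507$ and $\sum p_kv_k<0.2864884$. Moreover,
\[\psi(\theta)=1-(1-a)\ln\frac1\theta-8a\sum_{i\ge8}\frac{q^i}i\in(0,\,0.013).\]
We have $A_d\le a$ for $1\le d\le7$ and $A_d=0$ for $d\ge8$. For $1-t\le a/0.99$, we have $V(t)\ge t\ln(1/t)\ge0.99(1-t)$. By monotonicity, $V(t)\ge a$ for all smaller $t$. So we may take $f(t)=7(a-0.99(1-t))_+$, which is at most $0.126$. This gives $\int f<0.0011455$ and $\int Hf\le h\int f<0.0006495$.

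By Lemma~\ref{lem:value}, no strategy earns more than $0.287153/z^2$. Since $0.507/0.287153>1.7656$, the theorem follows from Lemma~\ref{lem:sim}(ii) with small $\varepsilon$.
\end{proof}

\begin{remark}
The proof of the bound $1.76239$ in \cite[Theorem~4.5]{spvt} uses Ramsey's theorem to make an algorithm nearly ordinal on an infinite set of prices. It then takes the worse of the two cases $X_2\ll X_1$ and $X_2\approx X_1$. The set need not contain two prices of comparable size, so that step is justified only for ordinal algorithms. Theorems~\ref{thm:upper} and~\ref{thm:ord} show that there is no lossless reduction to ordinal algorithms for the weak ratio. Theorem~\ref{thm:all} confirms that the stated bound nevertheless holds for all algorithms.
\end{remark}

\subsection{A seller with an arbitrary price}

We finally place the seller just below the first rung of the ladder, so that the decision to buy carries a risk.

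\begin{theorem}\label{thm:gen}
For all sufficiently large $n$, every algorithm for SPVT has weak ratio greater than $1.7629$.
\end{theorem}
\begin{proof}
Take $\varepsilon=0.03$ and a large $\Lambda$. Give label $i$ the price $\Lambda^i$ and the seller the price $0.14\Lambda$. Let $\lambda_0=0.76/(0.14\Lambda)$, and let $\lambda_N=\Lambda^{-N}$ for $N\ge1$. Up to an additive error of at most $1/\Lambda$, the weighted welfare is $1$ for a sale to the best buyer, $0.76$ for not buying when $N=0$, $0.14$ for not buying when $N=1$, and $0$ otherwise. Thus
\[z\,\E[\lambda_N\opt_N]\ge z\,(0.76\,\varepsilon+z/2+0.07\,\varepsilon z)>0.494541.\]

For the payoffs $v=(1,0,0,\dots)$ there are no bonuses, and $\theta^*=1/e$. So $V(t)=1/e$ for $t\le1/e$, and $V(t)=t\ln(1/t)$ otherwise. Suppose the seller arrives at time $t$. By the martingale \eqref{eq:mart}, buying earns at most $V(t)$, whatever the history. By \eqref{eq:post}, not buying earns $t(0.76+0.14(1-t))$ if $M_t=0$, earns $0.14t$ if $M_t=1$, and earns nothing otherwise. The first two cases have probabilities $\varepsilon/t$ and $\varepsilon(t-\varepsilon)/t$. Hence $z$ times the payoff of any strategy is at most
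\[\int_\varepsilon^1V+\varepsilon(K_1+K_2)+\frac1\Lambda,\]
where
\begin{align*}
K_1&=\int_{1/e}^1(0.9-0.14t+\ln t)_+\dd t<0.248855,\\
K_2&=\int_{e^{-0.14}}^1(t-\varepsilon)(0.14+\ln t)\dd t<0.008666.
\end{align*}
(The integrand of $K_1$ becomes positive at a point of $(0.4319,0.4320)$.) Since $\int_\varepsilon^1V=\frac{e^2+1}{4e^2}-\frac\varepsilon e<0.272798$, the total is below $0.280524$ for large $\Lambda$. As $0.494541/0.280524>1.7629$, Lemma~\ref{lem:sim}(i) completes the proof.
\end{proof}

\section{Conclusion and future work}

For a zero-price seller, the optimal weak ratio in the worst case over $n$ is $1.7625\pm0.0001$. It becomes strictly larger if the algorithm is restricted to comparisons, and also if the seller's price is unrestricted.

Three questions remain. First, we conjecture that geometric prices of unknown scale are exactly the worst case for $\Z$. Second, for an arbitrary seller's price, our lower bound is $1.7629$ and the upper bound of \cite{spvt} is $2$. Third, it would be interesting to know whether skipping close records also beats the best ordinal algorithms when the sampling rate is fixed, as in \cite{cces}.

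\appendix
\section{Proof of Lemma~\ref{lem:phi}}\label{app}

\paragraph{Bounds on $B$.} For $x\le1/16$ we have $B(x)=0$. For $1/16\le x\le7/16$ we have $u(x)=27\delta(0.0474+\delta)$ with $0\le\delta\le0.0966$. Substituting $x=1/16+u(x)$ and expanding gives
\[B(x)-0.08\,u(x)^2\ge\delta\,(0.0012-0.158\,\delta+8.49\,\delta^2-72\,\delta^3).\]
The cubic exceeds $0.0003$ at its local minimum, near $\delta=0.0108$, and exceeds $0.0002$ at $\delta=0.0966$. It is therefore positive on the whole range. For $x\ge7/16$, the value of $\delta$ is the constant $0.09651\ldots$. Hence
\begin{equation}\label{eq:B}
B(x)\ge0.08\,u(x)^2\quad(x\le\tfrac7{16}),\qquad B(x)\ge0.02218\,x+0.00159\quad(x\ge\tfrac7{16}).
\end{equation}

\paragraph{Bounds on $E$.} The AM--GM inequality gives
\[R(\xi)\le3.42(\xi-0.075)_+,\qquad R(\xi)\le2\xi,\qquad R(\xi)\le1-\xi.\]
From $\tau^2\le\frac{1024}{225}u$ we get $\ell(\xi)\le0.0242\,u(\xi)$. We also have $\ell(\xi)\le0.0043+0.005\,\xi$. Indeed, this holds at $\xi=7/16$, while the slope of $\ell$ is above $0.005$ on $(\frac1{16},\frac7{16})$ and below $0.005$ on $(\frac7{16},1)$.

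We apply the three bounds on $R$ in the three ranges below, in order. In the first range we write $\min\{\xi,\frac1{16}\}=\xi-u(\xi)$ and use $u(\xi)\ge(\xi-0.075)_+$. For $\xi\le x$ this yields
\begin{equation}\label{eq:E}
E(x,\xi)\le\begin{cases}
0.021\,\xi+0.0169(\xi-0.075)_+,& x\le0.29,\\
0.021\,\xi+0.0009+0.0242\,x\,u(\xi),& 0.29\le x\le7/16,\\
0.00771+0.000525\,\xi+x(0.0043+0.005\,\xi),& x\ge7/16.
\end{cases}
\end{equation}
In the first two ranges, write the bound as $0.021\,\xi+E'(x,\xi)$. Since $0.0013125\,x-0.021\,xy\ge-0.021\,x\,u(y)$, we have $\Phi\ge\Psi$ there, where
\[\Psi=0.08\,u(x)^2+(0.01411-0.03511x)\,u(y)-0.01032\,\bar u(y)-0.004(x-0.23)_+-E'(x,xy).\]
As a function of $y$, $\Psi$ is constant on $[0,\frac1{16}]$ and concave on each of $[\frac1{16},\frac7{16}]$ and $[\frac7{16},1]$. So it suffices to check $y\in\{\frac1{16},\frac7{16},1\}$.

\paragraph{Case 1: $x\le0.29$.}
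\begin{itemize}
\item For $y=1/16$, we have $\Psi=0.08\,u(x)^2-0.004(x-0.23)_+\ge0$.
\item For $y=7/16$ and $x\le1/16$, we have $\Psi\ge0.00142-0.01317x>0$. On the three intervals into which $6/35$ and $0.23$ divide $[1/16,0.29]$, $\Psi$ is at least
\begin{gather*}
0.08x^2-0.02317x+0.00173,\qquad 0.08x^2-0.03056x+0.003,\\
0.08x^2-0.03456x+0.00392,
\end{gather*}
respectively. All three discriminants are negative.
\item For $y=1$, $\Psi$ is decreasing in $x$ and exceeds $0.00007$ at $x=0.29$.
\end{itemize}

\paragraph{Case 2: $0.29\le x\le7/16$.}
\begin{itemize}
\item For $y=1/16$, we have $\Psi\ge0.0041-0.00083-0.0009>0$.
\item For $y=7/16$, we have $\Psi\ge0.0694x^2-0.02566x+0.00175$. This is increasing on the range and exceeds $0.0001$ at $x=0.29$.
\item For $y=1$, we have $\Psi\ge0.0558x^2-0.04541x+0.00969$, whose discriminant is negative.
\end{itemize}

\paragraph{Case 3: $x\ge7/16$.} By \eqref{eq:B} and \eqref{eq:E},
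\[\Phi\ge0.01519x-0.0052+0.01411(1-x)u(y)-0.01032\,\bar u(y)-(0.005x+0.000525)xy.\]
The right side is concave in $x$. In $y$ it is decreasing on $[0,\frac1{16}]$ and linear on each of $[\frac1{16},\frac7{16}]$ and $[\frac7{16},1]$. Its minimum is therefore attained at one of six points, where it exceeds the following values:
\[\begin{array}{c|ccc}
&y=1/16&y=7/16&y=1\\\hline
x=7/16&0.0013&0.00003&0.0038\\
x=1&0.0096&0.0037&0.0005
\end{array}\]
All are positive, which proves the lemma.\qed

\end{document}
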